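\documentclass[prl,aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\M}{\mathcal M}
\begin{document}

\title{Exactly continuous attractors at extensive load:\\
storing multiple manifolds without a capacity-resolution trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When several manifolds are stored in one recurrent neural network, their interference usually
breaks each of them into isolated attractors, and the optimal capacity has been predicted to
vanish with the spatial error. We prove that $N$ threshold-linear neurons can hold a number
proportional to $N$ of randomly remapped manifolds with spatial error exactly zero. At finite
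$N$, every point of every manifold is a fixed point, and the manifolds attract exponentially fast
from neighborhoods of macroscopic size. The couplings are explicit, and the manifolds may have any
dimension $D$ and any topology. The capacity is set by the tolerance $\delta$ on the shapes of the
place fields: for fields interpolated on a mesh of size $\delta$ we obtain upper and lower bounds
of the same order, $\delta^D$. For binary neurons, the same tolerance allows any number of stable
positions per manifold at a load that does not depend on this number.
\end{abstract}
\maketitle

%% Introduction %%

An animal can keep its heading or its location in memory when sensory cues are withdrawn, and it
can do so in many unrelated environments. The standard explanation is a continuous attractor (CA),
that is, a low-dimensional manifold of stationary states of a recurrent neural network, with one
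state for each value of the remembered variable \cite{Amari,Tsodyks,BenYishai}. Perturbations
transverse to the manifold decay, while an arbitrarily weak input moves the state along it. In the
hippocampus the place fields (PF) are rearranged from one environment to the next, so a single set
of synapses has to carry many such manifolds, or maps.

The classical model adds up one Hebbian contribution per map \cite{Samso},
\begin{equation}\label{hebb}
W_{ij}=\sum_{\ell=1}^L w\big(|\mathbf r_i^\ell-\mathbf r_j^\ell|\big),
\end{equation}
where the PF centers $\mathbf r_i^\ell$ of the $N$ neurons are drawn independently in each map.
According to replica calculations, localized bumps of activity survive up to a positive load
$\alpha=L/N$ \cite{Battaglia,Rosay}. The maps, however, are no longer continuous. Each acts as
quenched disorder on the others, and a bump slides until it is pinned \cite{Rosay,Cerasti}. The
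distance it travels is the spatial error $\epsilon$.

%% Problems with current theory %%

Battista and Monasson \cite{BM} asked how much of this error can be removed by optimizing the
couplings. They required $p$ patterns per map to be fixed points of a binary network, so that
$\epsilon\sim p^{-1/D}$ in dimension $D$. Gardner's method \cite{Gardner}, together with a Gaussian
approximation, led them to the capacity $\alpha_c\sim|\log\epsilon|^{-D}$. In this picture
resolution is bought with capacity, and the capacity for a true continuum is zero.

To our knowledge, later work has not removed this obstruction. Agmon and Burak \cite{Agmon} showed
numerically that small corrections to (\ref{hebb}) strongly reduce the drift. Approximate CAs have
been studied in heterogeneous and in trained networks \cite{Darshan,Sagodi}. Noorman {\em et al.}
\cite{Noorman} found that a small, finely tuned threshold-linear network can hold one exact ring of
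fixed points. For an extensive number of isolated graded patterns, the capacity \cite{Schonsberg}
and the linear stability \cite{Cohen} have been obtained by statistical physics methods.

%% Overview %%

In this Letter we prove that extensively many {\em exact} CAs can coexist in a finite network. The
key is to separate two lengths. One is the error $\epsilon$ on the position held by the population.
The other is the tolerance $\delta$ on the shape of a single PF, which is zero in \cite{BM}. Once
$\delta$ is positive, however small, the capacity stays bounded away from zero as $\epsilon\to0$.
We treat graded neurons first, and then return to binary ones.

We consider the threshold-linear dynamics without self-couplings,
\begin{equation}\label{dyn}
\dot\sigma_i=-\sigma_i+\Big[\sum_{j\ne i}W_{ij}\sigma_j+b_i+I_i(t)\Big]_+ ,
\end{equation}
where $[h]_+=\max(h,0)$ and the input $I$ is zero unless stated otherwise. Activities are measured
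in the root-mean-square norm, $\|\sigma\|^2=\frac1N\sum_i\sigma_i^2$. The fixed points of
(\ref{dyn}) form a finite union of convex polyhedra, so any exact CA is piecewise linear. We
therefore triangulate the space $X$ of positions with $K$ vertices, and identify a position with
its barycentric coordinates $x\in\R^K$. In map $\ell$, neuron $i$ has rates
$\xi_i^\ell\in[0,1]^K$ at the vertices, and rate
\begin{equation}\label{code}
\sigma_i^\ell(x)=\sum_{v=1}^K\xi_{iv}^\ell\,x_v
\end{equation}
at position $x$. The $\xi_i^\ell$ are independent copies of a random vector $\xi$, whose law we
call the code. The manifolds to be stored are $\M_\ell=\{\sigma^\ell(x):x\in X\}$ for
$\ell\le L=\lfloor\alpha N\rfloor$. We write $\phi_v$ for the probability that a neuron is active at
$v$ or at a neighbor of $v$. The largest $\phi_v$ is denoted by $\phi$, and their mean by $\bar\phi$.

Our main example is the {\em ball code}. As in \cite{BM}, $X$ is the unit $D$-dimensional torus and
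each PF is a ball of radius $r_c$ and volume $\phi_0$ with a uniformly random center. The vertices
form a grid of small spacing $\delta$, and $\xi_v=1$ if $v$ lies in the ball, $0$ otherwise. Then
$K=\delta^{-D}$ and $\phi=\bar\phi=\phi_0+O(\delta)$. The tuning curve (\ref{code}) equals the binary
PF of \cite{BM} except within distance $\sqrt D\,\delta$ of its border.

The results hold for all {\em admissible} codes, defined in the Supplemental Material (SM),
Sec.~\ref{sec:codes}. Besides the ball code, they include, on any compact smooth manifold with or
without boundary, any code with a uniform mean rate that contains some silent cells and some cells
active at each single vertex. The other cells may have irregular or multiple fields.

%% Exact attractors %%

Let $U$ be the $N\times KL$ matrix with entries $\xi_{iv}^\ell$, and let $R=(U^TU)^{-1}U^T$ be its
pseudo-inverse. Let $Y$ be a nonnegative matrix of the same shape as $U$, whose entry $(i,\ell v)$
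is positive exactly when neuron $i$ is silent at $v$ and at all neighbors of $v$ in map $\ell$. Its
values are given in SM, Sec.~\ref{sec:constr}; for the ball code the positive entries are $1+o(1)$.
With $g=NR^T\one$, where $\one$ is the all-ones vector, we set
\begin{equation}\label{rule}
A=\Id-UR+\frac{gg^T}N+\gamma\,YR,\qquad
W_{ij}=-\frac{A_{ij}}{A_{ii}}\ \ (j\ne i),\qquad W_{ii}=0,\qquad b_i=\frac{g_i}{A_{ii}} .
\end{equation}

\begin{theorem}\label{th1}
Fix an admissible code and a load $0<\alpha<(1-\phi)/K$. There are positive constants
$\gamma,\rho,\lambda,C$, independent of $N$, such that with probability tending to one the network
(\ref{rule}) has $\|W\|+\|b\|\le C$ and satisfies the following for all $\ell\le L$ and all $x\in X$.
\begin{enumerate}
\item[(i)] The state $\sigma^\ell(x)$ is a fixed point of (\ref{dyn}).
\item[(ii)] If $\|\sigma(0)-\sigma^\ell(x)\|\le\varrho\le\rho$, there is $x'\in X$ with
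$|x'-x|\le C\varrho$ such that $\|\sigma(t)-\sigma^\ell(x')\|\le C\varrho\,e^{-\lambda t}$ for all
$t\ge0$.
\item[(iii)] Let $\sigma(0)=\sigma^\ell(x)$. Under any continuous input with
$\|I(t)\|\le\varrho\le\rho$, the state stays within $C\varrho$ of $\M_\ell$ and has speed at most
$C\varrho$. Conversely, for any path $x(t)$ starting at $x$ with speed at most $\varrho$, some input
with $\|I(t)\|\le C\varrho$ gives $\|\sigma(t)-\sigma^\ell(x(t))\|\le C\varrho$ for all $t$.
\end{enumerate}
\end{theorem}

By (i), the spatial error is zero at finite $N$. The map and the position are read out exactly by
the linear decoder $R$. By (ii), a cue is still attracted to the right map when a fixed fraction
$\rho^2$ of its rates is replaced adversarially by other values in $[0,1]$. By (iii), the bump is
not pinned. As a concrete case, take a ring with six vertices, and in each map assign every neuron
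to one random vertex or, with a small probability, to none. Then $\phi<1/2$, and the network stores
$N/12$ exact ring attractors.

Rule (\ref{rule}) combines known ingredients. Its first part is the projection rule
\cite{Personnaz,Kanter}, and the term in $g$ fixes the amplitude of the bump. The last term inhibits
the neurons whose PF lie away from the current position. Within one map it acts like the quadratic
form of Motzkin and Straus \cite{MS}, or the lateral inhibition of Xie, Hahnloser and Seung
\cite{XHS}; polygonal rings of fixed points appear in \cite{Noorman}. Since a whole map spans only
$K$ dimensions, the pseudo-inverse cancels the interference at all positions at once, which gives
(i).

The difficulty is stability. The projection rule leaves all $KL$ stored directions marginal, the
couplings are not symmetric, and a finite fraction of the neurons reaches threshold simultaneously
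on each face of the triangulation. What stabilizes a map is its silent neurons. As long as they
outnumber the stored directions, $(1-\phi)N>KL$, any admixture of other maps must show up on them.
It cannot make their rates negative, and a positive rate meets a finite inhibition. In SM,
Secs.~\ref{sec:force} and \ref{sec:lyap}, we turn this observation into one Lyapunov function per
map, with constants that are uniform in $N$.

No choice of couplings does better in order of magnitude.

\begin{theorem}\label{th2}
Fix an admissible code and $\alpha>1/(\bar\phi K)$. With probability tending to one, no $W$ with
zero diagonal and no $b$ make all the states $\sigma^\ell(x)$ fixed points of (\ref{dyn}).
\end{theorem}

For the ball code, the capacity for exact and attracting maps therefore obeys
\begin{equation}\label{law}
(1-\phi)\,\delta^D\ \le\ \alpha_c(\epsilon=0)\ \le\ \frac{\delta^D}{\phi} .
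\end{equation}
For the value $\phi_0=0.3$ used in \cite{BM} and a fine mesh, the two sides differ by a factor below
five. Some tolerance is needed: rectified parabolic PF, prescribed exactly and with continuously
distributed centers, have zero capacity (SM, Sec.~\ref{sec:upper}).

%% Binary neurons %%

Binary neurons cannot interpolate between vertices, but they can share the work of resolving
position. Keep the ball-shaped PF and the coarse grid of spacing $\delta$, and add a fine grid of
$p=\epsilon^{-D}$ positions $\mathbf x_\mu$. Let $\pi(\mu)$ be a coarse site closest to
$\mathbf x_\mu$. Independently in each map, a neuron is {\em sharp} with probability $\eta$. A sharp
neuron has $\sigma_i^{\ell\mu}=1$ if its PF contains $\mathbf x_\mu$. Any other neuron has
$\sigma_i^{\ell\mu}=1$ if its PF contains $\pi(\mu)$. In all other cases $\sigma_i^{\ell\mu}=0$. Every
neuron thus fires as in \cite{BM}, except within $\sqrt D\,\delta/2$ of the border of its PF.

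\begin{theorem}\label{th3}
Let $0<\alpha<\delta^D$. For every $p$ and every sufficiently small $\eta>0$ there is $\kappa>0$,
independent of $N$, such that with probability tending to one some couplings with $W_{ii}=0$ and
$|W_{ij}|\le N^{-1/2}$ satisfy
\begin{equation}\label{stab}
(2\sigma_i^{\ell\mu}-1)\sum_{j\ne i}W_{ij}\,\sigma_j^{\ell\mu}\ \ge\ \kappa
\qquad\text{for all } i\le N,\ \ell\le L,\ \mu\le p .
\end{equation}
\end{theorem}

As $\sum_jW_{ij}^2\le1$, this is the storage criterion of \cite{BM}, in the same order of limits, at
a load that does not depend on $p$. Fewer than $\kappa\sqrt N$ arbitrary flips are repaired in any
update order. The population vector of the sharp cells returns $\mathbf x_\mu$ with an error that
vanishes as $N\to\infty$. The reason for the theorem is that a neuron pays for the fine resolution
only in the few maps where it is sharp. In the others it has a large margin, which absorbs the weak
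interference from the sharp cells.

%% Discussion %%

Several questions remain open. First, an exact CA requires tuned couplings \cite{Noorman,Sagodi}. A
synaptic error of small operator norm acts as a small input, so by Theorem~\ref{th1}(iii) it causes
a proportionally slow drift and no map is lost. We do not know whether a local learning rule can
reach or maintain (\ref{rule}). The constants $\rho$ and $\lambda$ depend on the mesh and on the
load, and we have not tried to optimize them.

Secondly, we have not determined the constant in (\ref{law}), and the two bounds separate for sparse
codes. Results on isolated patterns \cite{Gardner,Schonsberg} suggest that the upper bound is then
correct up to a factor of order $\log(1/\phi)$. Reaching it would need a rule that stores more than
$N$ vertex patterns.

Thirdly, Theorem~\ref{th3} is weaker than Theorem~\ref{th1}. Both $\eta$ and $\kappa$ depend on $p$,
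the fine position is carried by the sharp cells alone, and we have not proved that the basins are
macroscopic. The theorem does not cover $\eta=1$, the case treated in \cite{BM}. It shows that any
decay of the capacity to zero in that case is the cost of prescribing every PF border exactly, and
is not imposed by the number of positions stored.

\newpage
\begin{center}{\LARGE Supplemental Material}\end{center}

\section{Preliminary results: codes and random matrices}

\subsection{Notation}

For activity vectors $z,z'\in\R^n$ we write $\langle z,z'\rangle=\frac1n\sum_iz_iz_i'$,
$\|z\|^2=\langle z,z\rangle$ and $\|z\|_1=\frac1n\sum_i|z_i|\le\|z\|$. Vectors of coefficients,
indexed by patterns, carry the usual Euclidean norm $|\cdot|$ and $\ell^1$ norm $|\cdot|_1$. The
largest absolute entry of any vector is $|\cdot|_\infty$. Operator norms and adjoints refer to these
Euclidean structures, so that $U^*=U^T/N$ and $R^*=NR^T$. The letters $c,C$ denote positive
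constants that may change from line to line. They never depend on $N$, on the map or on the
position. ``With high probability'' means with probability tending to one.

\subsection{Admissible codes}\label{sec:codes}

Take a graph on $K$ vertices with at least one edge, and let $B_v$ consist of $v$ and its neighbors.
The space of positions is
\[
X=\Big\{x\in\R_+^K:\ \textstyle\sum_vx_v=1,\ \text{the support of $x$ is a clique}\Big\}.
\]
Every finite triangulation has this form after one barycentric subdivision. Let $\mathcal E_v$ be
the event that $\xi$ vanishes on $B_v$, so that $\Pr(\mathcal E_v)=1-\phi_v$. The code is
{\em admissible} if the following conditions hold.
\begin{enumerate}
\item[(a)] The mean $\E\xi_v=\phi_0$ does not depend on $v$, and $\xi$ has nonsingular covariance.
For each $v$ we have $\Pr(\mathcal E_v)>0$, and $(\xi_w)_{w\notin B_v}$ has nonsingular covariance
given $\mathcal E_v$.
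\item[(b)] For any neighbors $v,w$, with positive probability $\xi_w>0$ and $\xi$ vanishes on
$B_v\setminus\{w\}$.
\item[(c)] There are functions $y_v(\xi)$, zero off $\mathcal E_v$ and between two positive constants
on $\mathcal E_v$, such that $\E y_v=\bar y$ does not depend on $v$ and the matrix
$M_{vw}=\E[y_v\xi_w]$ is symmetric.
\end{enumerate}
Note that $M_{vw}=0$ for $w\in B_v$, while $M_{vw}>0$ for $w\notin B_v$ by (a). We fix a lower bound
$M_0>0$ on the positive entries of $M$.

\subsubsection{Codes on arbitrary manifolds}

Suppose that the means $\E\xi_v$ are equal, and that the law of $\xi$ has atoms at $0$ and at each
coordinate vector $\mathbf e_w$. Then (a) and (b) are immediate. For (c), start from the indicator of
$\mathcal E_v$. Raise each value $y_v(\mathbf e_w)$, $w\notin B_v$, until $M_{vw}=1$. Then raise the
values $y_v(0)$ until the means $\E y_v$ agree; this leaves $M$ unchanged.

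\subsubsection{The ball code}

Here and in Theorem~\ref{th3} we assume $r_c<1/2$ if $D\ge2$. If $D=1$ we take $r_c<1/4$ and
irrational. Grid spacings are inverses of integers. Two sites of the grid of spacing $\delta$ are
neighbors when their difference lies in $\pm\delta\{0,1\}^D$. For $\delta\le1/4$ the cliques are the
faces of the standard (Kuhn) triangulation of the torus.

Take $y_v$ to be the indicator of $\mathcal E_v$. Translation invariance makes the means equal. The
reflection $\mathbf z\mapsto v+w-\mathbf z$ preserves the graph and exchanges $v$ and $w$, so $M$ is
symmetric.

Let $\mathbb S_w$ be the sphere of radius $r_c$ around a vertex $w$. A generic point of $\mathbb S_w$
lies on no other such sphere; for $D=1$ this holds for both points, by irrationality. Moving the PF
center across such a point yields two values of $\xi$, each of positive probability, that differ only
at $w$. Hence $\xi$ has nonsingular covariance, on a grid of any spacing.

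The same argument gives (b) and the rest of (a) once we know that, for small $\delta$ and $w\ne v$,
some point of $\mathbb S_w$ is at distance more than $r_c$ from $B_v\setminus\{w\}$. We assume
$\sqrt D\,\delta<\frac12-r_c$ and distinguish two cases.

Suppose that $|w-v|\le\frac12-r_c$, and lift to $\R^D$ with $v=0$. Then $w$ lies outside the convex
hull of $B_v\setminus\{w\}$. For $w\notin B_v$, this is because $B_v$ is the set of all grid points in
the convex set $\{\max(0,z_1,\dots,z_D)-\min(0,z_1,\dots,z_D)\le\delta\}$. If $w$ is $\pm\delta$ times
the indicator of a nonempty set $H$ of coordinates, it is the unique maximizer on $B_v$ of
$\pm(\sum_{k\in H}z_k-\frac1{2D}\sum_{k\notin H}z_k)$. So some hyperplane through $w$ has
$B_v\setminus\{w\}$ strictly on one side. The closed ball of radius $r_c$ tangent to it at $w$, on the
other side, misses $B_v\setminus\{w\}$. It also misses the other periodic copies of $B_v$, whose
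distance from $w$ is at least $\frac12+r_c-\sqrt D\,\delta>2r_c$. Its center is the required point.

Suppose now that $|w-v|\ge\frac12-r_c$. The closed balls of radius $r_c$ around the periodic copies of
$v$ are disjoint, and none contains $\mathbb S_w$. They cannot cover $\mathbb S_w$ together either: for
$D\ge2$ the sphere is connected, and for $D=1$ its diameter $2r_c$ is less than the gap $1-2r_c$
between the balls. By compactness, some point of $\mathbb S_w$ is at distance at least $r_c+c$ from
$v$, with $c$ depending only on $r_c$ and $D$. This suffices when $\sqrt D\,\delta<c$.

\subsection{Quantitative independence of the maps}

A {\em block matrix} is an $n\times P$ random matrix $U$ with independent, identically distributed
rows, each row being a concatenation of independent blocks. The laws of the blocks belong to a fixed
finite family of laws of bounded vectors. We put $\tilde U=U-\E U$.

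We use two standard results. First, an $n\times P$ matrix with independent centered entries of
subgaussian norm at most $\psi$ has largest singular value at most $C\psi(\sqrt n+\sqrt P+t)$, with
probability at least $1-2e^{-t^2}$ (\cite{Vershynin}, Theorem 4.4.5). Sorting the columns of a block
matrix by their position within a block gives boundedly many matrices of this kind. Hence, for
$P=O(n)$,
\begin{equation}\label{norm}
\|\tilde U\|\le C\psi\qquad\text{with probability at least }1-Ce^{-n},
\end{equation}
where $C$ depends only on the block sizes and on the bound on $P/n$.

Second, let $Z\in\R^n$ have independent centered coordinates with subgaussian norm at most $\psi$ and
variance $s^2\ge s_0^2>0$, and let $\Pi$ be an orthogonal projector of rank $k$. The Hanson--Wright
inequality \cite{RV} gives $\sum_i(\Pi Z)_i^2\ge s^2k/2$ with probability at least $1-2e^{-ck}$, where
$c$ depends only on $s_0/\psi$.

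The following bound is of the type introduced by Kashin \cite{Kashin}.

\begin{lemma}\label{lem1}
Let $U$ be a block matrix whose block laws have nonsingular covariances, and let $\beta>0$. Let
$E\ni\one$ be a fixed subspace of $\R^n$ with $P+\dim E\le(1-\beta)n$. For large $n$, with probability
at least $1-e^{-cn}$,
\[
\|Ue+z\|_1\ge c\,|e|\qquad\text{for all }e\in\R^P,\ z\in E .
\]
The constant $c$ depends only on $\beta$ and on the block laws.
\end{lemma}

\begin{proof}
The columns of $\E U$ lie in $E$, so we may replace $U$ by $\tilde U$. We first prove the bound with
$\|\cdot\|$ in place of $\|\cdot\|_1$. Fix a small $\tau>0$. Without cutting blocks, split the columns
into at most $3/\tau$ groups of at most $\tau n$ columns. For a group $H$, let $\Pi_H$ project onto the
orthogonal complement of $E$ and of all the columns outside $H$. Its rank is at least $\beta n$, and
it is independent of the columns in $H$.

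For a unit vector $e$ supported in $H$, the coordinates of $\tilde Ue$ are independent and centered.
Their variance is bounded below, and their subgaussian norm is bounded above by Hoeffding's lemma.
Thus $\|\Pi_H\tilde Ue\|\ge2c_1$ except with probability $2e^{-c_2n}$, where $c_1,c_2$ do not depend on
$\tau$. By (\ref{norm}), it is enough to check this on a net of $C^{\tau n}$ unit vectors to obtain
$\|\Pi_H\tilde Ue\|\ge c_1|e|$ for all $e$ supported in $H$. We choose $\tau$ so that
$C^{\tau}\le e^{c_2/2}$, and take a union bound. For arbitrary $e$, with restrictions $e_H$, and for
$z\in E$, we get
\[
\|\tilde Ue+z\|\ge\max_H\|\Pi_H\tilde Ue_H\|\ge c_1\sqrt{\tau/3}\;|e| .
\]

Now apply this result, with $\beta/2$ in place of $\beta$, to every restriction of $U$ and $E$ obtained
by deleting $\lfloor\tau'n\rfloor$ rows. For a small constant $\tau'$, the union bound over the deleted
sets still leaves an exponentially small probability of failure. If we delete the
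$\lfloor\tau'n\rfloor$ largest coordinates of $Ue+z$, the remaining ones are at most
$\|Ue+z\|_1/\tau'$ in absolute value. Hence $c|e|\le\|Ue+z\|_1/\tau'$.
\end{proof}

\section{Threshold-linear neurons: exactly continuous attractors}

\subsection{Construction of the couplings}\label{sec:constr}

Let $U_\ell$ and $Y_\ell$ be the $K$ columns of $U$ and $Y$ that belong to map $\ell$, and let $R_\ell$
be the corresponding rows of $R$. Let $T_{\ell v}$ be the set of neurons $i$ such that $\xi_i^\ell$
vanishes on $B_v$. We define
\begin{equation}\label{defY}
Y_{i,\ell v}=y_v(\xi_i^\ell)\Big(1+\sum_{w\notin B_v}t_w^{\ell v}\,\xi_{iw}^\ell\Big),
\end{equation}
where $t^{\ell v}$ solves the linear system $(Y_\ell^*U_\ell)_{vw}=M_{vw}$, $w\notin B_v$. We also put
\[
Q=\Id-UR,\qquad S(\sigma)=\langle g,\sigma\rangle=\sum_{\ell,v}(R\sigma)_{\ell v}.
\]
Thus $Q$ is the orthogonal projector onto the complement of the stored patterns. For a set $T$ of
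neurons, $1_Tz$ is the vector $z$ with its entries outside $T$ set to zero.

\begin{lemma}\label{lem2}
Under the assumptions of Theorem~\ref{th1}, the following hold with high probability for all $\ell,v$.
\begin{enumerate}
\item[(P1)] $Y_\ell^*U_\ell=M$. The column $(\ell,v)$ of $Y$ has entries in $[c,C]$ on $T_{\ell v}$ and
vanishes elsewhere.
\item[(P2)] For each neighbor $w$ of $v$, at least $cN$ neurons have $\xi_{iw}^\ell\ge c$ and
$\xi_i^\ell=0$ on $B_v\setminus\{w\}$.
\item[(P3)] If $e\in\R^{KL}$ vanishes on $\{\ell\}\times B_v$, then $\|Ue\|\le C\|1_{T_{\ell v}}Ue\|_1$.
\item[(P4)] $\|R\|+\|g\|+\|YR\|\le C$, and $Q_{ii}\ge c$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Hoeffding's inequality, the average over $i$ of any fixed bounded function of $\xi_i^\ell$ is within
$o(1)$ of its mean, uniformly in $\ell$. With (b) this gives (P2). It also gives
$|T_{\ell v}|\ge(1-\phi-o(1))N$.

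The matrix of the system for $t^{\ell v}$ is within $o(1)$ of
$(\E[y_v\xi_w\xi_{w'}])_{w,w'\notin B_v}$, which is positive definite by (a). The right-hand sides are
$M_{vw}-\frac1N\sum_iy_v(\xi_i^\ell)\xi_{iw}^\ell$. They are uniformly $o(1)$. The sum of their squares
over $\ell,v,w$ has mean $O(1)$ and, the maps being independent, variance $O(1/N)$. Hence
$\max|t^{\ell v}|=o(1)$ and $\sum_{\ell,v}|t^{\ell v}|^2\le C$. The first bound gives (P1), since for
$w\in B_v$ both $(Y_\ell^*U_\ell)_{vw}$ and $M_{vw}$ vanish. The second bounds the Hilbert--Schmidt norm
of the correction in (\ref{defY}). With (\ref{norm}) we obtain
\begin{equation}\label{means}
U=\phi_0\one\one^T+\tilde U,\qquad Y=\bar y\,\one\one^T+\tilde Y,\qquad\|\tilde U\|+\|\tilde Y\|\le C .
\end{equation}

Condition on $T=T_{\ell v}$. The rows of $U$ in $T$, without the columns $\{\ell\}\times B_v$, form a
block matrix with nonsingular covariances, by (a). Since $\alpha K<1-\phi$, Lemma~\ref{lem1} applies with
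$E=\R\one$ and gives $|e|\le C\|1_TUe\|_1$. By (\ref{means}), $Ue$ is a constant vector plus a vector of
norm at most $C|e|$. Restricting to $T$ shows that the constant is also at most $C\|1_TUe\|_1$ in absolute
value. A union bound over $\ell,v$ gives (P3).

The same argument applies, for all $e\in\R^{KL}$, when $T$ consists of all neurons but one:
\begin{equation}\label{allbutone}
|e|+\|Ue\|\le C\|1_TUe\|_1 .
\end{equation}
In particular $U$ has full column rank and $\|R\|\le C$. From
$UR\sigma=\phi_0S(\sigma)\one+\tilde UR\sigma$ we get $\|g\|\le C$. Then
$YR\sigma=\bar yS(\sigma)\one+\tilde YR\sigma$ gives $\|YR\|\le C$. Finally, let $z$ be the $i$th
coordinate vector and write $z=Qz+Ue$. Away from neuron $i$ we have $Ue=-Qz$, so (\ref{allbutone}) gives
$\|z\|\le C\|Qz\|$. Therefore $Q_{ii}=\|Qz\|^2/\|z\|^2\ge c$.
\end{proof}

The rest of the proof of Theorem~\ref{th1} is deterministic. Let $\Delta$ be the diagonal part of $A$. By
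(P4), $c\le\Delta_{ii}\le C$ for all small $\gamma$. Hence $W=\Id-\Delta^{-1}A$ and $b=\Delta^{-1}g$ have
bounded norms, and
\begin{equation}\label{defF}
W\sigma+b=\sigma-\Delta^{-1}F(\sigma),\qquad
F(\sigma)=A\sigma-g=Q\sigma+\big(S(\sigma)-1\big)g+\gamma\,YR\sigma .
\end{equation}
At $\sigma=U_\ell x$ with $x\in X$, we have $F(\sigma)=\gamma Y_\ell x\ge0$. If $F_i(\sigma)>0$, then
$i\in T_{\ell v}$ for some $v$ in the support of $x$. This support lies in $B_v$, so $\sigma_i=0$.
Therefore $[W\sigma+b]_+=\sigma$, which proves part (i).

\subsection{Restoring force close to a map}\label{sec:force}

Fix $\ell$, and let $\chi(\sigma)$ be the distance from $\sigma$ to the span of the columns of $U_\ell$.
We work within a distance $\rho_0$ of $\M_\ell$ and put $\theta=\rho_0+\sqrt\gamma$. Until we fix these
two parameters, the constants $c,C$ do not depend on them.

\begin{lemma}\label{lem3}
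Let $\theta$ be small enough. For every $\sigma\ge0$ with $\dist(\sigma,\M_\ell)\le\rho_0$ there is
$\sigma^*\in\M_\ell$ such that
\begin{equation}\label{force}
\langle F(\sigma),\sigma-\sigma^*\rangle\ \ge\
c\,\gamma\,\|\sigma-\sigma^*\|\Big(\|\sigma-\sigma^*\|+\frac{\chi(\sigma)}\theta\Big).
\end{equation}
\end{lemma}

\begin{proof}
Choose $x^0\in X$ with $\|\sigma-U_\ell x^0\|\le\rho_0$, and a vertex $v$ with $x_v^0\ge1/K$. Put
\[
T=T_{\ell v},\qquad q=\|Q\sigma\|,\qquad m=\|1_T\sigma\|_1,\qquad\zeta=q+m .
\]
Since $U_\ell x^0$ vanishes on $T$ and is annihilated by $Q$, we have $q,m\le\rho_0$.

{\em Step 1: the silent neurons control the other maps.} Write $R\sigma=a+e$, where $a$ collects the
coordinates in $\{\ell\}\times B_v$. We regard $a$ as a vector of $\R^K$. By (P4), $|a-x^0|\le C\rho_0$,
so $a_v\ge1/(2K)$. We have $\sigma=U_\ell a+Ue+Q\sigma$, and $U_\ell a$ vanishes on $T$. Hence
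$\|1_TUe\|_1\le\zeta$, and (P3) gives
\begin{equation}\label{step1}
\chi(\sigma)\le\|\sigma-U_\ell a\|\le C\zeta .
\end{equation}

{\em Step 2: removing negative and small coefficients.} Let $w$ be a neighbor of $v$ with $a_w<0$. On the
neurons given by (P2) we have $(U_\ell a)_i\le-c|a_w|$, whereas $\sigma_i\ge0$. So $|a_w|\le C\zeta$ by
(\ref{step1}), and $\|\sigma-U_\ell[a]_+\|\le C\zeta$. By (P1) there is a constant $C_1$ such that,
entrywise,
\[
Y_\ell^*\sigma\ge M[a]_+-C_1\zeta .
\]
Let $a'$ be obtained from $[a]_+$ by setting to zero all entries below $2C_1\zeta/M_0$. Then $a'_v=a_v$
and $|a'-x^0|\le C\rho_0$, and $z=\sigma-U_\ell a'$ has norm at most $C\zeta$. Each entry of $Ma'$ is
either zero or at least $2C_1\zeta$. Since $Y_\ell^*\sigma\ge0$ and $M[a]_+\ge Ma'$, in both cases
\begin{equation}\label{step2}
Y_\ell^*\sigma\ge\tfrac12Ma' .
\end{equation}

{\em Step 3: choice of $\sigma^*$.} Go through the support of $a'$ in decreasing order of $a'_w$, and keep
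a vertex if it is adjacent to all those kept before. The kept vertices form a clique. It contains $v$,
because the support of $a'$ lies in $B_v$. Write $a'=h+d$, with $h$ supported on the kept vertices and $d$
on the rejected ones.

Every rejected $w$ has a kept non-neighbor $w'$ with $h_{w'}\ge d_w$. This has two consequences. First,
\begin{equation}\label{step3}
h^TMd\ge M_0|d|_\infty^2\ge c|d|^2 .
\end{equation}
Second, one of $w,w'$ lies outside the support of $x^0$, so $d_w\le C\rho_0$. It follows that
$|h-x^0|\le C\rho_0$ and $|h|_1=1+O(\rho_0)$.

We set $\sigma^*=U_\ell h/|h|_1\in\M_\ell$. Writing $S=S(\sigma)$, we have
\[
\sigma-\sigma^*=\Big(1-\frac1{|h|_1}\Big)U_\ell h+U_\ell d+z,\qquad S=|h|_1+|d|_1+\langle g,z\rangle .
\]
Thus $\|\sigma-\sigma^*\|\le C\Lambda$, where $\Lambda=|S-1|+|d|+\zeta\le C\rho_0$.

{\em Step 4: the inhibitory term.} We use $YR\sigma=Y_\ell h+Y_\ell d+YRz$. Since $h$ is supported on a
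clique, $h^TMh=0$ and $\langle Y_\ell h,\sigma^*\rangle=0$. The quantity $\langle Y_\ell h,\sigma\rangle$
is at least $cm$, from the contribution of $v$ alone. It is also at least $\frac12h^TMd$, by
(\ref{step2}). Averaging these two bounds gives the first line below. The second uses the symmetry of $M$
and $d^TMd\ge0$, and the third uses (P4):
\begin{align*}
\langle Y_\ell h,\sigma-\sigma^*\rangle&\ge c\,m+\tfrac14h^TMd,\\
\langle Y_\ell d,\sigma-\sigma^*\rangle&=\Big(1-\frac1{|h|_1}\Big)d^TMh+d^TMd+\langle Y_\ell d,z\rangle
\ge-C\rho_0\,h^TMd-C\zeta\Lambda,\\
\langle YRz,\sigma-\sigma^*\rangle&\ge-C\zeta\Lambda .
\end{align*}
The first two terms of $F$ in (\ref{defF}) contribute exactly $q^2+(S-1)^2$. With (\ref{step3}) we obtain,
for small $\rho_0$,
\[
\langle F(\sigma),\sigma-\sigma^*\rangle\ge c\,\Sigma-C\gamma\zeta\Lambda,\qquad
\Sigma=q^2+(S-1)^2+\gamma\big(m+|d|^2\big).
\]
Since $\gamma,m\le1$, we have $\gamma\Lambda^2\le4\Sigma$. Moreover,
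\[
\gamma\zeta\Lambda=\sqrt\gamma\;q\,(\sqrt\gamma\,\Lambda)+(\gamma m)\Lambda\le C\theta\,\Sigma .
\]
For small $\theta$ it follows that
$\langle F(\sigma),\sigma-\sigma^*\rangle\ge c\Sigma\ge c\gamma\Lambda(\Lambda+\zeta/\theta)$. This implies
(\ref{force}), because $\Lambda\ge c\|\sigma-\sigma^*\|$ and $\zeta\ge c\chi(\sigma)$.
\end{proof}

\subsection{Lyapunov function and convergence}\label{sec:lyap}

The argument of this section is an error-bound analysis in the spirit of Luo and Tseng \cite{LT}. Since $F$
need not be a gradient, we first construct a gradient that agrees with it on the span of map $\ell$.

\subsubsection{An energy for each map}

The operator $B=Y_\ell R_\ell+R_\ell^*Y_\ell^*-R_\ell^*MR_\ell$ is symmetric and has bounded norm. By (P1)
and $R_\ell U_\ell=\Id$, it satisfies $BU_\ell=Y_\ell=YRU_\ell$. We define
\[
G(\sigma)=\tfrac12\|Q\sigma\|^2+\tfrac12\big(S(\sigma)-1\big)^2+\tfrac\gamma2\langle\sigma,B\sigma\rangle .
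\]
Then $\nabla G(\sigma)-F(\sigma)=\gamma(B-YR)\sigma$, and so
\begin{equation}\label{grad}
\|\nabla G(\sigma)-F(\sigma)\|\le C\gamma\,\chi(\sigma).
\end{equation}
At any $\sigma^*\in\M_\ell$ we have $G=0$, and $\nabla G=F$ is nonnegative and orthogonal to $\sigma^*$.

Let $\sigma,\sigma^*$ be as in Lemma~\ref{lem3}. As $G$ is quadratic,
$2G(\sigma)=\langle\nabla G(\sigma)+\nabla G(\sigma^*),\sigma-\sigma^*\rangle$, and the contribution of
$\nabla G(\sigma^*)$ is nonnegative. For small $\theta$, (\ref{force}) and (\ref{grad}) therefore give
\begin{equation}\label{Glow}
G(\sigma)\ge c\gamma\dist(\sigma,\M_\ell)^2 .
\end{equation}
Expanding $G(\sigma^*)=0$ around $\sigma$, and using (\ref{grad}) with
$\chi(\sigma)\le\|\sigma-\sigma^*\|$, we also get
\begin{equation}\label{Gup}
G(\sigma)\le\langle F(\sigma),\sigma-\sigma^*\rangle+C\|\sigma-\sigma^*\|^2 .
\end{equation}

\subsubsection{Decay of the energy}

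Consider (\ref{dyn}) at a state $\sigma\ge0$. Put $\sigma^+=[W\sigma+b+I]_+$,
$u=\dot\sigma=\sigma^+-\sigma$ and $\nu=\|u\|+\|I\|$. The vector field is Lipschitz and vanishes on
$\M_\ell$ when $I=0$, so
\begin{equation}\label{speed}
\|u\|\le C\dist(\sigma,\M_\ell)+\|I\| .
\end{equation}
Suppose that $\dist(\sigma,\M_\ell)$ and $\|I\|$ are at most $\rho_1$, a small enough multiple of $\rho_0$.
Then Lemma~\ref{lem3} applies to both $\sigma$ and $\sigma^+$.

By (\ref{defF}), the vector $F(\sigma)+\Delta(u-I)$ equals $\Delta(\sigma^+-W\sigma-b-I)$. It is nonnegative
and vanishes wherever $\sigma^+$ is positive. Hence
\begin{equation}\label{VI}
\langle F(\sigma)+\Delta(u-I),\,\sigma^+-\sigma'\rangle\le0\qquad\text{for all }\sigma'\ge0 .
\end{equation}
Take for $\sigma'$ the point $\sigma^*$ that Lemma~\ref{lem3} associates with $\sigma^+$. Since
$F(\sigma^+)=F(\sigma)+Au$, we find
\begin{equation}\label{EB0}
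\langle F(\sigma^+),\sigma^+-\sigma^*\rangle\le C\nu\,\|\sigma^+-\sigma^*\| .
\end{equation}
We compare this with (\ref{force}) and use $\chi(\sigma)\le\chi(\sigma^+)+\|u\|$. This gives
\begin{equation}\label{EB}
\gamma\|\sigma^+-\sigma^*\|\le C\nu,\qquad\gamma\,\chi(\sigma)\le C\theta\,\nu .
\end{equation}
(If $\sigma^+=\sigma^*$, then $\chi(\sigma^+)=0$ and both bounds are immediate.) By (\ref{grad}), the
non-gradient part of the force is thus at most $C\theta\nu$. Taking now $\sigma'=\sigma$ in (\ref{VI}), we
obtain for small $\theta$
\begin{equation}\label{dec1}
\dot G=\langle\nabla G(\sigma),u\rangle\le-\langle\Delta(u-I),u\rangle+C\theta\nu\|u\|
\le-c\|u\|^2+C\|I\|^2 .
\end{equation}

We now fix $\gamma$ and $\rho_0$, and let the constants depend on them. By (\ref{Gup}), (\ref{EB0}) and
(\ref{EB}), $G(\sigma^+)\le C\nu^2$. On the other hand, $G(\sigma^+)\ge G(\sigma)+\dot G-C\|u\|^2$ by Taylor's
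formula. Hence $\dot G\le-G+C\|u\|^2+C\|I\|^2$. A suitable convex combination of this inequality and
(\ref{dec1}) removes the terms in $u$, and leaves
\begin{equation}\label{dec2}
\dot G\le-2\lambda G+C\|I\|^2
\end{equation}
for a constant $\lambda\in(0,1/2)$.

\subsubsection{End of the proof of Theorem~\ref{th1}}

Start on $\M_\ell$, with $\|I(t)\|\le\varrho$. The state remains nonnegative. As long as it is within
$\rho_1$ of $\M_\ell$, (\ref{dec2}) and (\ref{Glow}) give $\dist(\sigma,\M_\ell)\le C\varrho$. For small
$\varrho$ it therefore never leaves this neighborhood. With (\ref{speed}), this proves the first claim in (iii).

For (ii), let $z=\sigma(0)-\sigma^\ell(x)$ and $\tilde\sigma(t)=\sigma(t)-e^{-t}z$. Then $\tilde\sigma$ starts
at $\sigma^\ell(x)$ and solves (\ref{dyn}) with the input $I(t)=e^{-t}Wz$. By the previous paragraph it stays
within $\rho_1$ of $\M_\ell$ if $\rho$ is small. Integrating (\ref{dec2}) gives
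$G(\tilde\sigma(t))\le C\varrho^2e^{-2\lambda t}$. By (\ref{Glow}) and (\ref{speed}), the distance of
$\tilde\sigma$ to $\M_\ell$ and its speed are both at most $C\varrho e^{-\lambda t}$. So $\tilde\sigma$ and
$\sigma$ converge at this rate to a point $\sigma^\ell(x')$, and
$|x'-x|\le\|R\|\,\|\sigma^\ell(x')-\sigma^\ell(x)\|\le C\varrho$.

For the second claim in (iii), put $\bar\sigma(t)=\sigma^\ell(x(t))$, and let $\sigma$ solve
$\dot\sigma=-\sigma+\bar\sigma$ with $\sigma(0)=\bar\sigma(0)$. Then $\|\sigma-\bar\sigma\|\le C\varrho$. By
(i), $\sigma$ solves (\ref{dyn}) with $I=W(\bar\sigma-\sigma)$. \qed

\subsection{Upper bound on the capacity}\label{sec:upper}

We prove Theorem~\ref{th2} by looking at neuron $1$ alone. Let $\Omega$ be the set of pairs $(\ell,v)$ such that
$\xi_1^\ell$ does not vanish on $B_v$. For such a pair, $v$ is a limit of positions at which the neuron is active
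in map $\ell$. If all states are fixed points, continuity gives
\begin{equation}\label{eqs}
\xi_{1v}^\ell=\sum_{j\ge2}W_{1j}\,\xi_{jv}^\ell+b_1\qquad\text{for all }(\ell,v)\in\Omega .
\end{equation}
Put $Z_j=(\xi_{jv}^\ell)_{(\ell,v)\in\Omega}$. With high probability $|\Omega|\ge(1+c)N$, because
$\alpha K\bar\phi>1$. With high probability $Z_1$ also has both a zero and a positive entry, by (b), so that
$\one$ and $Z_1$ are linearly independent. We condition on neuron $1$.

Since $\xi$ is bounded and has nonsingular covariance, there is $\pi_0<1$ such that $\xi$ lies in any given
affine hyperplane with probability at most $\pi_0$. Order the coordinates of $\R^\Omega$ by map. A subspace of
codimension $k$ is defined by $k$ equations whose last nonzero coefficients are in distinct positions. These
positions belong to at least $k/K$ maps. Revealing the maps one at a time, we see that $Z_j$, for $j\ge2$, lies
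in the subspace with probability at most $\pi_0^{k/K}$.

Applying this successively to the span of $\one,Z_1,\dots,Z_{j-1}$ shows that $\one,Z_1,\dots,Z_N$ are linearly
independent, except with probability $N\pi_0^{cN/K}$. This contradicts (\ref{eqs}). \qed

\medskip
The same proof applies to the tuning curves $[1-|\mathbf x-\mathbf r_i^\ell|^2/r_c^2]_+$ with uniform centers,
if we sample them on any grid of $K$ sites and let $\Omega$ be the set of pairs where neuron $1$ is active. The
covariance is nonsingular because, as a function of the center, each sampled value has a kink on its own sphere.
The vector $Z_1$ is almost surely not constant. The capacity is therefore at most $1/(\phi_0K)$ for every grid,
hence zero.

\section{Binary neurons: storage at arbitrary resolution}

\subsection{Interpolation with side constraints}

We need couplings that take prescribed values on fewer than $n$ patterns while staying small on many more. The
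proof is by duality. It uses the splitting of a vector into its largest entries and a remainder, which is
familiar from compressed sensing \cite{CRT}.

\begin{lemma}\label{lem4}
Let $U$ be as in Lemma~\ref{lem1}, and let $E\ni\one$ be a fixed subspace with $P+\dim E\le(1-2\beta)n$. Let
$\Xi$ be a fixed matrix with $n$ rows, at most $pn$ columns and $\|\Xi\|\le\omega$, where $\omega>0$. For large
$n$, the following holds with probability at least $1-e^{-cn}$. For every $n\times P$ matrix $U'$ with
$\|U'\|\le c$ and every $t\in\{\pm1\}^P$, there is $J\in\R^n$ orthogonal to $E$ with
\[
(U-U')^*J=t,\qquad|J|_\infty\le C\sqrt n,\qquad|\Xi^*J|_\infty\le C\omega .
\]
The constants depend only on $\beta$, on $p$ and on the block laws of $U$.
\end{lemma}

\begin{proof}
Let $k=\lceil\tau n\rceil$. Apply Lemma~\ref{lem1} to each subspace spanned by $E$ and at most $k$ columns of
$\Xi$. For a small constant $\tau<\beta$, the union bound leaves an exponentially small probability of failure.
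If $\|U'\|$ is small enough, we get $\|(U-U')e+\Xi f+z\|_1\ge c|e|$ for all $e$, all $z\in E$ and all $f$ with at
most $k$ nonzero entries.

For a general $f$, removing its $k$ largest entries leaves a vector of Euclidean norm at most $|f|_1/\sqrt k$.
Since $|t|\le\sqrt n$, it follows that
\[
|t\cdot e|\le C\sqrt n\,\big\|(U-U')e+\Xi f+z\big\|_1+C\omega\,|f|_1\qquad\text{for all }e,f\text{ and }z\in E .
\]
The linear functional $\big((U-U')e+\Xi f+z,\ f\big)\mapsto t\cdot e$ is therefore well defined and dominated by
the norm on the right. By the Hahn--Banach theorem there are $J$ and $f^0$, with $|J|_\infty\le C\sqrt n$ and
$|f^0|_\infty\le C\omega$, such that
\[
\langle J,(U-U')e+\Xi f+z\rangle+f^0\cdot f=t\cdot e\qquad\text{for all }e,f\text{ and }z\in E .
\]
Hence $J$ is orthogonal to $E$, $(U-U')^*J=t$ and $\Xi^*J=-f^0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th3}}

We construct one row $i$ of $W$ at a time, conditionally on the PF of neuron $i$ and on the set $\mathcal S$ of
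maps in which it is sharp. All failure probabilities below are exponentially small in $N$, so a union bound over
$i$ completes the proof. We may assume that $|\mathcal S|\le2\eta L$.

The patterns of the $n=N-1$ other neurons can be generated as
\[
\sigma_j^{\ell\mu}=(1-s_j^\ell)\,\xi_{j,\pi(\mu)}^\ell+s_j^\ell\,\hat\xi_{j\mu}^\ell .
\]
Here $s_j^\ell$ is a Bernoulli variable of mean $\eta$, while $\xi_j^\ell$ and $\hat\xi_j^\ell$ follow the ball code
on the coarse and on the fine grid. Only one of these two vectors is used for each $(j,\ell)$, so all these
variables may be taken independent. Both vectors have nonsingular covariance (Sec.~\ref{sec:codes}). We fix
$\beta>0$ with $\alpha\delta^{-D}<1-3\beta$.

\subsubsection{Maps in which the neuron is not sharp}

For $\ell\notin\mathcal S$, collect the entries $\xi_{jv}^\ell$ in a matrix $U$, the centered entries
$s_j^\ell\xi_{jv}^\ell$ in $U'$, and the centered entries $s_j^\ell\hat\xi_{j\mu}^\ell$ in $\Xi$. Let $E$ be spanned
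by $\one$ and the patterns $\sigma^{\ell\mu}$ with $\ell\in\mathcal S$. Then $\Xi$ and $E$ are independent of $U$.
The dimension condition of Lemma~\ref{lem4} holds for large $N$ as soon as $2\eta\alpha p<\beta$.

Before centering, the entries of $U'$ and $\Xi$ are Bernoulli variables of mean at most $\eta$. Their subgaussian
norm is thus at most $C/\sqrt{\log(1/\eta)}$, and (\ref{norm}) gives
\[
\|U'\|,\ \|\Xi\|\ \le\ \omega=\frac C{\sqrt{\log(1/\eta)}} .
\]
The block law of $U$ does not depend on $\eta$, so neither do the constants of Lemma~\ref{lem4}. We take $\eta$ so
small that $\omega\le c$ and $C\omega\le1/4$ for those constants.

Let $t_{\ell v}=1$ if the PF of neuron $i$ in map $\ell$ contains the coarse site $v$, and $t_{\ell v}=-1$
otherwise. The lemma provides a vector $J$ with $|J|_\infty\le C\sqrt n$. It is orthogonal to $\one$, so centering
does not affect its scalar products. Therefore
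\[
(2\sigma_i^{\ell\mu}-1)\langle J,\sigma^{\ell\mu}\rangle\ge\tfrac34\quad(\ell\notin\mathcal S),\qquad
\langle J,\sigma^{\ell\mu}\rangle=0\quad(\ell\in\mathcal S).
\]

\subsubsection{Maps in which the neuron is sharp}

With $\eta$ now fixed, we apply Lemma~\ref{lem4} a second time. We take for $U$ the patterns $\sigma^{\ell\mu}$ with
$\ell\in\mathcal S$, for $\Xi$ the centered patterns of the other maps, and $E=\R\one$, $U'=0$. The covariance of a
block of $U$ is at least $\eta$ times that of $\hat\xi$, hence nonsingular. Also $\|\Xi\|\le C$ by (\ref{norm}). We
obtain $J'$ and a constant $C'\ge1$, depending on $\eta$, with $|J'|_\infty\le C'\sqrt n$ and
\[
\langle J',\sigma^{\ell\mu}\rangle=2\sigma_i^{\ell\mu}-1\quad(\ell\in\mathcal S),\qquad
|\langle J',\sigma^{\ell\mu}\rangle|\le C'\quad(\ell\notin\mathcal S).
\]
The couplings $\frac1n\big(J_j+J_j'/(4C')\big)$ are of size $O(N^{-1/2})$, and give every pattern a stability of at
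least $1/(4C')$. Dividing them by a constant yields $|W_{ij}|\le N^{-1/2}$ and (\ref{stab}). \qed

\subsubsection{Decoding the position}

For each spatial coordinate $k$, the population vector of the sharp cells,
$\frac1N\sum_js_j^\ell\,\sigma_j^{\ell\mu}\exp(2\pi\mathrm i\,r_{jk}^\ell)$, has mean
\[
\eta\,e^{2\pi\mathrm i\,x_{\mu k}}\int_{|\mathbf z|<r_c}\cos(2\pi z_k)\,d\mathbf z .
\]
The integral is positive, because $r_c<1/2$ and the cross-section of the ball does not increase with $|z_k|$. By
Hoeffding's inequality, with high probability the phase of this sum gives $x_{\mu k}$ up to
$O(\sqrt{\log N/N})$, simultaneously for all $\ell$ and $\mu$.

\end{document}
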